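\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ch}{char}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rat}{\R(\mathbf{x},\mathbf{s})}
\newcommand{\ratp}{\rat_{\mathrm{p}}}
\newcommand{\ratsp}{\rat_{\mathrm{sp}}}

\title{A Separation Approach to Quadratic Invariance over Commutative Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic invariance (QI) is the standard test for whether a structural
constraint on a controller survives the closing of a feedback loop.
Lessard and Lall proved a version of this principle for $m\times n$ plants
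over a commutative ring: QI is sufficient if $2$ is a unit, and necessary
if all residue fields have more than $\min(m,n)$ elements. We give a short,
self-contained proof of their theorem. Sufficiency comes from one
recurrence. For necessity, we separate a matrix from the constraint set by
a linear map into a residue field, and then count the roots of a scalar
polynomial. No interpolation over the ring is involved, and $\min(m,n)$
elements in each residue field turn out to be enough. Their theorems for
fields and for rational functions follow in a few lines.
\end{abstract}

\section{Introduction}

Optimal control becomes hard when the controller is split into parts that
see different measurements~\cite{blondel,witsenhausen}. Rotkowitz and
Lall~\cite{rl02,rl06} identified a condition, \emph{quadratic invariance},
under which the design problem can nevertheless be made convex. Their
results concern closed subspaces of operators and are proved by analysis.
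Later work in the same setting showed that, under similar technical
assumptions, the condition is also necessary for the set of Youla
parameters to be convex~\cite{ll16}.

An algebraic theory was begun in~\cite{ll10} and developed by Lessard and
Lall in~\cite{ll14}. There the plant and controller are matrices over a
commutative ring, a setting that includes delays and multidimensional
systems. The central result is~\cite[Thm.~6]{ll14}, and the proof given
there is the only one we know of. Most of its length goes into showing that
QI is necessary, which requires passing from the values of a matrix
polynomial to its coefficients. This is done by interpolation over the
ring, in three stages. First, the Vandermonde determinants are shown to
generate the unit ideal. Next, a construction cited from~\cite{robinson}
produces a left inverse of a rectangular Vandermonde matrix. Finally, the
left inverse converts one generating set of a module into another. These
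stages make up~\cite[Lemmas~13--14]{ll14}, where the proof of the first
lemma is credited to Goodwillie.

Our purpose is to show that all three stages can be omitted. If some
coefficient lies outside the constraint set, then a linear map into a
single residue field detects it. What remains is the fact that a nonzero
polynomial over a field has no more roots than its degree. We also shorten
the proof of sufficiency, more modestly, by dispensing with the
Cayley--Hamilton expansion of the adjugate.

Several ingredients are borrowed. Scaling the controller, and reading QI
from the linear coefficient of the resulting adjugate polynomial, is the
strategy of~\cite{ll14}. The polarization step is from~\cite{rl02,rl06}.
The recurrence for the coefficients of an adjugate is classical, and it
appears in the proof of~\cite[Prop.~5]{ll14}. Testing membership with
linear functionals is familiar from the Banach space
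theory~\cite{rl02,rl06b}, and our substitute for the Hahn--Banach theorem
is a standard fact about finitely generated modules. That small residue
fields govern the gap between values and coefficients is well known in the
theory of integer-valued polynomials~\cite{cahen}. Our contribution is the
shorter proof that results from combining these ideas.

After fixing notation below, we illustrate the method on real matrices in
Section~\ref{sec:matrix} and state two elementary lemmas in
Section~\ref{sec:prelim}. Sections~\ref{sec:rings} and~\ref{sec:rationals}
contain the invariance theorems, and Section~\ref{sec:examples} contains
examples. All lemmas and theorems are proved in Section~\ref{sec:proofs}.

\subsection{Quadratic invariance}

Throughout, $R$ is a commutative ring with identity, $m,n\ge 1$, and
\[
d=\min(m,n).
\]
The plant is a matrix $G\in R^{m\times n}$, and the admissible controllers
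form a set $S\subseteq R^{n\times m}$. Write $M$ for the set of
$K\in R^{n\times m}$ such that $I-GK$ is invertible over $R$. The
closed-loop map is an affine function of
\[
h(K)=-K(I-GK)^{-1},\qquad K\in M,
\]
so one would like $h$ to preserve $S$. The identity
$I-Gh(K)=(I-GK)^{-1}$ shows that $h(K)\in M$ and $h(h(K))=K$. Hence
\begin{equation}\label{eq:inv}
h(S\cap M)\subseteq S\quad\iff\quad h(S\cap M)=S\cap M.
\end{equation}

\begin{defn}[see~\cite{rl02,rl06}]
The set $S$ is \emph{quadratically invariant} (QI) under $G$ if $K\in S$
implies $KGK\in S$.
\end{defn}

\section{The matrix case}\label{sec:matrix}

The idea is easiest to see for $R=\R$. Let $S$ be a subspace with
$h(S\cap M)\subseteq S$, let $K\in S$, and let $\lambda$ be a linear
functional that vanishes on $S$. For all but finitely many $r\in\R$, the
matrix $F(r)=K\adj(I-rGK)$ is a scalar multiple of $h(rK)$, and so it lies
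in $S$. The polynomial $\lambda(F(x))$ thus has infinitely many roots and
must be zero. Its linear coefficient is
\[
\lambda\bigl(KGK-\tr(GK)K\bigr)=\lambda(KGK).
\]
As $\lambda$ was arbitrary, $KGK\in S$.

Over a ring, there may be too few $R$-valued functionals for this argument.
For instance, no nonzero linear map $\Z\to\Z$ vanishes on $2\Z$. The map
$\Z\to\Z/2\Z$ does vanish there, which suggests letting $\lambda$ take its
values in a residue field. With that change and a bound on the degree of
$F$, the argument carries over to rings whose residue fields are large
enough.

\section{Algebraic preliminaries}\label{sec:prelim}

A \emph{residue field} of $R$ is a quotient $\kappa=R/\mathfrak m$ by a
maximal ideal. We write $\bar r$ for the image of $r\in R$ in $\kappa$.
Recall that every proper ideal lies in a maximal one. About determinants,
we use only that they are multilinear and alternating in the rows, together
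with cofactor expansion, which gives $A\adj(A)=\adj(A)A=\det(A)I$.

The first lemma supplies the functional.

\begin{lem}[Separation]\label{lem:sep}
Let $S\subsetneq W$ be $R$-modules with $W=S+Rw_1+\dots+Rw_t$. Then there
are a residue field $\kappa$ and a nonzero $R$-linear map
$\lambda:W\to\kappa$ that vanishes on $S$.
\end{lem}

The second describes the polynomial to which the functional is applied.

\begin{lem}\label{lem:adj}
For $G\in R^{m\times n}$ and $K\in R^{n\times m}$, define
\[
q(x)=\det(I-xGK)=\sum_i q_ix^i,\qquad
F(x)=K\adj(I-xGK)=\sum_i F_ix^i.
\]
Then $q_0=1$, $F_0=K$, and
\begin{equation}\label{eq:rec}
F_i=q_iK+KGF_{i-1}=q_iK+F_{i-1}GK\qquad\text{for }i\ge1.
\end{equation}
Moreover, $\deg q\le d$ and $\deg F\le d-1$.
\end{lem}

\section{Invariance for rings and fields}\label{sec:rings}

Since $I-GK$ need not be invertible, the main theorem is phrased with the
adjugate in place of the inverse.

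\begin{thm}[QI for rings]\label{thm:rings}
Let $S$ be a submodule of $R^{n\times m}$, let $G\in R^{m\times n}$, and
consider the condition
\begin{equation}\label{eq:adj}
K\adj(I-GK)\in S\qquad\text{for every }K\in S.
\end{equation}
\begin{enumerate}
\item Assume that $2$ is a unit of $R$. If $S$ is QI under $G$,
then~\eqref{eq:adj} holds.
\item Assume that each residue field of $R$ has at least $\min(m,n)$
elements. If~\eqref{eq:adj} holds, then $S$ is QI under $G$.
\end{enumerate}
\end{thm}

This is~\cite[Thm.~6]{ll14}, except that Part~2 is stated there with
$\min(m,n)+1$ elements. As in that theorem, no finiteness condition is
placed on $R$ or $S$, and Part~2 does not require $2$ to be a unit. Over a
field, one can return from the adjugate to $h$.

\begin{thm}[QI for fields]\label{thm:fields}
Let $\F$ be a field, let $S$ be a subspace of $\F^{n\times m}$, and let
$G\in\F^{m\times n}$.
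\begin{enumerate}
\item Assume that $\ch\F\ne2$. If $S$ is QI under $G$, then
$h(S\cap M)=S\cap M$.
\item Assume that $\F$ has at least $2\min(m,n)$ elements. If
$h(S\cap M)=S\cap M$, then $S$ is QI under $G$.
\end{enumerate}
\end{thm}

Together, the two parts contain~\cite[Thm.~7]{ll14}. Both assumptions hold
for $\F=\R$ and for the field $\F=\R(x)$ of rational functions, which
gives~\cite[Thms.~4 and~8]{ll14}.

\section{Invariance for rationals}\label{sec:rationals}

Causal systems are modeled by proper rational functions. Take
indeterminates $\mathbf{x}=(x_1,\dots,x_\ell)$ and
$\mathbf{s}=(s_1,\dots,s_k)$, with $\ell\ge0$ and $k\ge1$. A quotient
$a/b$ of real polynomials in these variables is \emph{proper} if
$\deg_{s_j}a\le\deg_{s_j}b$ for every $j$, and \emph{strictly proper} if
all these inequalities are strict. Here $\deg 0=-\infty$. The proper
functions form a ring $\ratp$, in which the strictly proper ones form an
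ideal $\ratsp$.

\begin{thm}[QI for proper rationals]\label{thm:rationals}
Let $R=\ratp$, let $S$ be a submodule of $R^{n\times m}$, and let
$G\in R^{m\times n}$ have strictly proper entries. Then $h$ is defined on
all of $S$, and
\[
S\text{ is QI under }G\quad\iff\quad h(S)=S.
\]
\end{thm}

This is~\cite[Thm.~10]{ll14}, and the case $\ell=0$, $k=1$
is~\cite[Thm.~9]{ll14}. We will not need to determine the maximal ideals
of $R$ in order to prove it.

\section{Examples}\label{sec:examples}

Applications to sparsity, delays and multidimensional systems may be found
in~\cite[\S VI]{ll14}, and~\cite[\S IV]{ll14} shows that Part~1 of
Theorem~\ref{thm:rings} can fail when $2$ is not a unit. The two examples
below concern Part~2.

\subsection{A ring without square interpolation}

Let $R=\Z[\beta]$, where $\beta=\frac12(1+\sqrt{-11})$. By an observation
of Speyer recorded in~\cite{ll14}, no $3\times3$ Vandermonde matrix over
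$R$ is invertible. Rings like this one are the reason that rectangular
Vandermonde matrices are used there. They need no special treatment here,
since our roots only have to be distinct in one residue field. We have
$\beta^2-\beta+3=0$, an equation with no solution in $\Z/2\Z$, so every
residue field has at least three elements. Part~2 therefore applies for
$d\le3$.

\subsection{A field that is too small}

Let $R=\Z/3\Z$ and $m=n=4$, and take $G=\diag(1,1,-1,-1)$ and
$S=\{0,I,-I\}$. Both $I-G$ and $I+G$ have rank two, so their adjugates
vanish and~\eqref{eq:adj} holds. However, $IGI=G\notin S$. Thus
$\min(m,n)$ cannot in general be replaced by $\min(m,n)-1$ in Part~2.

\section{Proofs of main results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Adjoin $w_1,\dots,w_t$ to $S$ one at a time, and let $V\supseteq S$ be the
last module in this chain that differs from $W$. Then $W/V$ is nonzero and
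has a single generator, so $W/V\cong R/J$ for a proper ideal $J$. Choose a
maximal ideal $\mathfrak m\supseteq J$, and let $\lambda$ be the surjection
$W\to W/V\cong R/J\to R/\mathfrak m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adj}]
Setting $x=0$ gives $q_0=1$ and $F_0=K$. The matrix $B=\adj(I-xGK)$
satisfies $B=qI+xGKB=qI+xBGK$. Multiply on the left by $K$ and compare
coefficients to obtain~\eqref{eq:rec}.

For the degrees, let $L$ be the $R$-span of the $n$ rows of $K$. It
contains the rows of $GK$. An $m\times m$ determinant with more than $n$
rows in $L$ is zero, because each term of its multilinear expansion repeats
a row of $K$. So a nonzero determinant has at most $d$ rows in $L$. By
cofactor expansion, the $(a,b)$ entry of $F(x)$ is the determinant of
$I-xGK$ with row $b$ replaced by row $a$ of $K$. Expanding by rows, $q_i$
is a sum of determinants with at least $i$ rows in $L$, and each entry of
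$F_i$ is a sum of determinants with at least $i+1$ rows in $L$. Both bounds
follow.
\end{proof}

\subsection{Invariance for rings and fields}

In both proofs below, we fix $K\in S$ and take $q$ and $F$ from
Lemma~\ref{lem:adj}. The question each time is whether all the coefficients
$F_i$ lie in $S$.

\begin{proof}[Proof of Theorem~\ref{thm:rings}]
\emph{Part 1.} Adding the two forms of~\eqref{eq:rec} gives
\[
2F_i=2q_iK+(K+F_{i-1})G(K+F_{i-1})-KGK-F_{i-1}GF_{i-1}.
\]
If $F_{i-1}\in S$, then each term on the right lies in $S$ by QI, and so
$F_i\in S$. Since $F_0=K$, all the $F_i$ lie in $S$. So does their sum
$F(1)=K\adj(I-GK)$.

\emph{Part 2.} Suppose that $KGK\notin S$. Then $F_1=q_1K+KGK\notin S$, so
Lemma~\ref{lem:sep} applies to $W=S+\sum_iRF_i$. The resulting map
$\lambda:W\to\kappa$ is nonzero and vanishes on $S$, so it cannot vanish on
every $F_i$. Hence
\[
f(x)=\sum_i\lambda(F_i)\,x^i\in\kappa[x]
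\]
is a nonzero polynomial of degree at most $d-1$, and $f(0)=\lambda(K)=0$.

For each $r\in R$, condition~\eqref{eq:adj} applied to $rK$ says that
$rF(r)\in S$. Applying $\lambda$ gives $\bar rf(\bar r)=0$. Thus $f$
vanishes at every nonzero element of $\kappa$ as well as at $0$. It follows
that $\kappa$ has at most $d-1$ elements, contrary to the assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fields}]
For $r\in\F$, we have $rK\in M$ exactly when $q(r)\ne0$, and in that case
\begin{equation}\label{eq:hF}
h(rK)=-r\,q(r)^{-1}F(r).
\end{equation}
Part~1 follows from~\eqref{eq:hF} with $r=1$, Part~1 of
Theorem~\ref{thm:rings}, and~\eqref{eq:inv}.

For Part~2, suppose that $KGK\notin S$ and construct $f$ as above, now with
$\kappa=\F$. We have $f(0)=0$, and~\eqref{eq:hF} gives $f(r)=0$ whenever
$r\ne0$ and $q(r)\ne0$. So the nonzero polynomial $qf$ vanishes on all of
$\F$. Its degree is at most $2d-1$, while $\F$ has at least $2d$ elements,
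which is impossible.
\end{proof}

\subsection{Invariance for rationals}

\begin{proof}[Proof of Theorem~\ref{thm:rationals}]
Since $R$ contains $\R$, the element $2$ is a unit and every residue field
contains a copy of $\R$. By Theorem~\ref{thm:rings}, QI is equivalent
to~\eqref{eq:adj}. For $K\in S$, the entries of $GK$ lie in the ideal
$\ratsp$, so $\det(I-GK)=1+a/b$ with $a/b$ strictly proper. Then $a+b$ and
$b$ have the same degree in each $s_j$, so $b/(a+b)\in R$ and the
determinant is a unit. Hence $S\subseteq M$, and $h(K)$ is a unit multiple
of $K\adj(I-GK)$. Condition~\eqref{eq:adj} therefore says that
$h(S)\subseteq S$, which by~\eqref{eq:inv} means $h(S)=S$.
\end{proof}

When $2$ is a unit and $S\subseteq M$, as in this last theorem, necessity
has a still shorter proof. For $K\in S$, the partial fraction identity
$(I-A)^{-1}-(I+A)^{-1}=2A(I-A^2)^{-1}$ with $A=GK$ gives
$h(K)+h(-K)=2h(KGK)$. Therefore
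\[
KGK=h\Bigl(\tfrac12\bigl(h(K)+h(-K)\bigr)\Bigr),
\]
and the right side lies in $S$ whenever $h(S)\subseteq S$. Recovering a
quadratic expression from inverses in this way is in the spirit of Hua's
identity~\cite{hua}.

\section{Summary}

We have reproved the invariance theorems of Lessard and Lall by following
the coefficients of the polynomial $K\adj(I-xGK)$. When $2$ is a unit, QI
keeps these coefficients in $S$ one after another. In the other direction,
a coefficient outside $S$ is visible in some residue field, and
condition~\eqref{eq:adj} then forces that field to have fewer than
$\min(m,n)$ elements. The proof uses neither Vandermonde matrices nor the
Cayley--Hamilton theorem, and it treats all shapes of $G$ at once.

\end{document}
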